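\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\def\Z{{\mathbb Z}}
\def\x{{\mathbf x}}
\def\one{{\mathbf 1}}
\def\cB{{\mathcal B}}
\def\cF{{\mathcal F}}
\def\cX{{\mathcal X}}
\def\cY{{\mathcal Y}}
\def\pf{\noindent\emph{Proof\/}: }
\def\eop{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{On the Entropy of a Periodic-Finite-Type Shift\\
with a Given Number of Forbidden Words}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a periodic-finite-type shift (PFT) with period $T$ over $q$ symbols, defined by $|\cF|$ forbidden words of length $\ell$, counted over all phases. Call $\beta=\lceil \ell/T\rceil|\cF|/q^\ell$ its load, and let $n=T\lceil \ell/T\rceil$. We prove that at any fixed load $\beta<1$, the entropy is within $n^{-1+o(1)}$ of $\ln q$, uniformly in $q$. In contrast, load $1+o(1)$ can make the shift empty as $q$ or $\ell/T$ grows. The entropy lost at a fixed load $\beta<1$ is $O(1/n)$ if all the words are forbidden in one phase. If they may be spread over the phases, $\ell/T$ is a fixed integer, and $\beta$ is close enough to 1, the worst-case loss is $\ell^{-1}\exp(\Theta(\sqrt{\ln\ell}))$. We also show that the critical density for domination of product measures by $\ell$-block factors on $\Z^D$ is $1-\ell^{-D}$.
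\end{abstract}

\section{Introduction}

A shift of finite type (SFT) is specified by a finite list of forbidden words, and its entropy is the capacity of the corresponding constrained code \cite{LM}. Motivated by distance-enhancing codes, Moision and Siegel \cite{MS} allowed the list to vary with the position, with some period $T$. The resulting shifts are the periodic-finite-type shifts (PFT's).

Manada and Kashyap \cite{MK1,MK2} asked how the period affects the properties of such a shift. In \cite{MK1} they proposed comparing the entropy of an SFT with that of the PFT which forbids the same words in only one phase, and they gave a partial result for one forbidden word and $T=2$. The entropy of any particular PFT can be computed \cite{BCMS}. Here we look for a law that holds for all of them: given the period, how many words can be forbidden before the entropy may collapse?

Suppose that the alphabet has $q$ symbols and that $|\cF|$ words of length $\ell$ are forbidden, counted over all phases. We call
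$$
\beta=\lceil \ell/T\rceil\,|\cF|\,q^{-\ell}
$$
the \emph{load}. For $T=1$, the effect of forbidding a bounded number of words was studied by Lind \cite{Lind} and Ramsey \cite{Ram}. For long lists, the best general bound we know of is Rosenfeld's \cite[Corollary~13]{Ros}, which strengthens results of Miller \cite{Mil} and Pavlov \cite{Pav}. It applies when $\beta\le(1-1/\ell)^{\ell-1}$, a quantity that tends to $1/e$. This is Shearer's threshold for the Lov\'asz local lemma, and no argument that uses only the independence of disjoint windows can pass it \cite{She,LSS}. In the other direction, Mykkeltveit's theorem \cite{Myk,CHP} shows that emptiness first occurs at load $1+o(1)$; see \cite{ABMPS} for a periodic version when one of $T,\ell$ divides the other. Between the two thresholds, we know of general results only for $\ell=2$ \cite{BS,LSS}.

We close this gap, and treat all periods. Let $n=T\lceil\ell/T\rceil$. Following the definitions in Section~\ref{background}, we prove in Section~\ref{threshold} that a PFT of any fixed load $\beta<1$ loses only $n^{-1+o(1)}$ of the entropy $\ln q$. Thus, when $q$ or $\ell/T$ grows and $n\to\infty$, the worst case jumps at load 1 from almost full entropy to the empty shift.

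The size of the loss depends on the period in an unexpected way. It is $O(1/n)$ for the one-phase lists of \cite{MK1}, and hence for SFT's. For arbitrary lists, our bound carries an extra factor $\exp(O(\sqrt{\ln\kappa}))$, where $\kappa=\lceil n/(n-\ell+1)\rceil$. Section~\ref{divisibility} shows that a factor of this form is necessary for each fixed value of $\lceil\ell/T\rceil$, at loads close enough to 1. Finally, Section~\ref{domination} extends a theorem of Liggett, Schonmann and Stacey \cite{LSS} on two-block factors to every block length and dimension.

\section{Background on PFT's and Their Entropy\label{background}}

Our terminology follows \cite{LM,MK1}. Let $\Sigma$ be an alphabet of size $q\ge2$, and let $\cF=(\cF^{(0)},\ldots,\cF^{(T-1)})$ be a list of subsets of $\Sigma^\ell$. Put $|\cF|=\sum_j|\cF^{(j)}|$. A sequence $\x\in\Sigma^\Z$ has a \emph{violation at $i$} if $x_i\ldots x_{i+\ell-1}\in\cF^{(i\bmod T)}$. The PFT $\cX=\cX_{\{\cF,T\}}$ consists of the sequences without violations, together with their shifts. For $T=1$ it is an SFT. We call $\cF$ a \emph{one-phase list} if $\cF^{(j)}=\emptyset$ for $j\neq0$. The following parameters are used throughout:
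$$
m=\lceil \ell/T\rceil,\quad n=mT,\quad g=n-\ell+1,\quad \kappa=\lceil n/g\rceil .
$$
The load is $\beta=m|\cF|q^{-\ell}$.

Let $\cB_t(\cX)$ be the set of length-$t$ words occurring in $\cX$. The entropy is $h(\cX)=\lim_t\frac1t\ln|\cB_t(\cX)|$, and this limit is also the infimum over $t$. The \emph{redundancy} is $r(\cX)=\ln q-h(\cX)$, which is infinite if $\cX$ is empty.

The Moision--Siegel graph has states $(j,v)$, with $j\in\Z/T\Z$ and $v\in\Sigma^\ell\setminus\cF^{(j)}$. An edge advances $j$ by one and slides $v$ by one symbol, and is labeled by the new symbol. This graph is a deterministic presentation of $\cX$ \cite{MS}, so $h(\cX)$ is the growth rate of its number of paths \cite[Chapter~4]{LM}. Consequently, if $P_t$ is the probability that a uniformly random sequence has no violation in $[0,t)$, then
\begin{equation}
r(\cX)=-\lim_{t\to\infty}\frac1t\ln P_t.
\label{survival}
\end{equation}

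We will twice use the following device. Let $\ell_0=\ell-(m-1)T=T-g+1$, $\Gamma=\Sigma^{\ell_0}$ and $Q=q^{\ell_0}$. For $\x\in\Sigma^\Z$, put
\begin{equation}
y_i=x_{iT}\ldots x_{iT+\ell_0-1}\in\Gamma .
\label{heads}
\end{equation}
The length-$\ell$ word at position $iT$ contains the $m$ disjoint words $y_i,\ldots,y_{i+m-1}$.

\begin{proposition}
For all $q,\ell,T$, there is a one-phase list of load at most $1+(m-1)Q^{-m/2}$ whose PFT is empty.
\label{empty_pro}
\end{proposition}

\pf By \cite{Myk,CHP}, there is a set $U\subseteq\Gamma^m$ of size $\frac1m\sum_{i=1}^mQ^{\gcd(i,m)}$ such that every sequence in $\Gamma^\Z$ contains a word of $U$. Let $\cF^{(0)}$ consist of the words with $y_0\ldots y_{m-1}\in U$. The PFT is empty, and its load is $m|U|Q^{-m}\le1+(m-1)Q^{-m/2}$. \eop

This bound equals 1 if $T\ge\ell$. It tends to 1 whenever $Q^m\to\infty$, in particular if $q\to\infty$, if $\ell/T\to\infty$, or if $\ell\to\infty$ with $T$ dividing $\ell$.

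\section{The Entropy of a PFT Below Load One\label{threshold}}

The familiar count of $n$-periodic sequences shows that a PFT of load less than 1 is non-empty. Our main result says that it has nearly the entropy of the full shift.

\begin{theorem}
There is an absolute constant $C$ such that, for all $q,\ell,T$, every PFT $\cX$ of load $\beta<1$ satisfies
$$
r(\cX)\le\frac{\exp\big(C\sqrt{\ln 2\kappa}\big)}{(1-\beta)\,n}.
$$
\label{main_thm}
\end{theorem}

Since $\kappa\le n$, the bound is $n^{-1+o(1)}$ for fixed $\beta$. In two important cases the dependence on $\kappa$ can be removed.

\begin{theorem}
Let $0<\varepsilon<1$, and let $\cX$ have load at most $1-\varepsilon$. If $\cF$ is a one-phase list, or if $m\ge1/\varepsilon$, then
$$
r(\cX)\le\frac{8\ln(1/\varepsilon)}{\varepsilon n}.
$$
\label{onephase_thm}
\end{theorem}

For example, take the pair studied in \cite{MK1}: an SFT $\cY$ with $pq^\ell$ forbidden words, and the PFT $\cX$ that forbids them in phase 0 only. Then $r(\cY)=O_\varepsilon(1/\ell)$ for $p\le(1-\varepsilon)/\ell$, while $r(\cX)=O_\varepsilon(1/n)$ for $p\le(1-\varepsilon)/\lceil\ell/T\rceil$.

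Both theorems will follow from an inequality about product spaces. Let $\Omega=\Omega_0\times\cdots\times\Omega_{k-1}$ be a product of non-empty finite sets, with uniform probability measure $\mu$. For an interval $I\subseteq[0,k)$, an \emph{$I$-fibre} is obtained by fixing the coordinates outside $I$. The measure of a set \emph{in a fibre} refers to the uniform probability measure on that fibre.

Given $F_0,\ldots,F_{k-1}\subseteq\Omega$, put $S=\Omega\setminus\bigcup_jF_j$. For a function $f$ on $\Omega$, let $(M_jf)(\omega)$ be $0$ if $\omega\in F_j$, and otherwise the mean of $f$ over the $\{j\}$-fibre of $\omega$. Thus $M_j$ tests for $F_j$ and then redraws coordinate $j$. Let $\lambda$ be the spectral radius of $M_0M_1\cdots M_{k-1}$.

\begin{proposition}
Suppose that $S\neq\emptyset$.
\begin{enumerate}
\item[(a)] $\ln(1/\lambda)\le k\ln(1/\mu(S))$.
\item[(b)] If $\sum_j\mu(F_j)\le1$, then
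$\ln(1/\lambda)\le e^{C\sqrt{\ln2k}}/\mu(S)$, where $C$ is an absolute constant.
\end{enumerate}
\label{sweep_pro}
\end{proposition}

The link with PFT's is the next lemma.

\begin{lemma}
Let $N\ge\ell$ be a multiple of $T$, and divide $[0,N)$ into $k$ consecutive cells $[c_j,c_{j+1})$. Suppose that $i+\ell\le c_j+N$ whenever $i$ lies in cell $j$ and $\cF^{(i\bmod T)}\neq\emptyset$. Regard $\Omega=\Sigma^N$ as a product over the cells, and let $F_j$ be the set of $\omega$ for which $\omega^\infty$ has a violation in cell $j$. Then
$$
\lambda=e^{-Nr(\cX)}\quad\text{and}\quad\sum_j\mu(F_j)\le\beta N/n .
$$
\label{cells_lem}
\end{lemma}

\pf As $N\ge\ell$, each length-$\ell$ word of $\omega^\infty$ is uniformly distributed. Hence $\sum_j\mu(F_j)\le(N/T)|\cF|q^{-\ell}=\beta N/n$.

Extend the cells by $c_{j+k}=c_j+N$. For a uniformly random $\x$, let $\omega(j)\in\Omega$ be the word whose periodic extension agrees with $\x$ on $[c_j,c_j+N)$. By hypothesis, $\x$ has a violation in cell $j$ if and only if $\omega(j)\in F_{j\bmod k}$. Also, $\omega(j+1)$ arises from $\omega(j)$ by redrawing coordinate $j\bmod k$. So $P_{tN}$ is the mean of $(M_0\cdots M_{k-1})^t\one$. Since the operator is non-negative, $P_{tN}^{1/t}\to\lambda$, and (\ref{survival}) completes the proof. \eop

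\noindent\emph{Proof of Theorems~\ref{main_thm} and \ref{onephase_thm}, given Proposition~\ref{sweep_pro}\/}:
For Theorem~\ref{main_thm}, take $N=n$ and $\kappa$ cells of length at most $g$. Lemma~\ref{cells_lem} applies and gives $\sum_j\mu(F_j)\le\beta$. So $\mu(S)\ge1-\beta$, and part (b) of the proposition yields the bound.

For Theorem~\ref{onephase_thm}, take $N=(m+\lfloor\varepsilon m\rfloor)T$ and $b=\max(1,\lfloor\varepsilon m\rfloor)\ge\varepsilon m/2$. Use cells of length $bT$, the last possibly shorter. If $\varepsilon m\ge1$, the hypothesis of the lemma holds because $bT+\ell\le N$. Otherwise, it holds because a one-phase list is active only at the first position of a cell. We have $k\le2+m/b\le4/\varepsilon$ and $\mu(S)\ge1-(1-\varepsilon)(1+\varepsilon)=\varepsilon^2$. Now apply part (a). \eop

\begin{remark}
When $T$ divides $\ell$, part (a) with $N=n$ gives only $r(\cX)\le\ln(1/\mu(S))$. This cannot be improved from a knowledge of $\mu(S)$ alone. Forbidding all binary length-$\ell$ words of odd weight leaves half of the $\ell$-periodic sequences, yet the entropy is zero.
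\end{remark}

The proof of Proposition~\ref{sweep_pro} uses potential functions of the kind familiar from Perron--Frobenius theory. Let $\omega,\omega'$ lie in the same $I$-fibre. For $j\in I$, we say that the ordered pair $(\omega,\omega')$ is \emph{blocked at $j$} if the \emph{hybrid}
$$
(\omega'_0,\ldots,\omega'_{j-1},\omega_j,\ldots,\omega_{k-1})
$$
lies in $F_j$. The pair is \emph{unblocked} if this happens for no $j\in I$.

\begin{lemma}
Let $L>0$ satisfy $\lambda e^L<1$. There are positive functions $\psi_0,\ldots,\psi_k$ on $\Omega$, with $\psi_k=e^L\psi_0$, for which the following hold.
\begin{enumerate}
\item[(a)] In each $\{j\}$-fibre, $\one_S\,\psi_{j+1}/\psi_j$ has mean at most 1.
\item[(b)] Let $\omega,\omega'$ be independent uniform points of an $[a,b)$-fibre, and let $u>0$. The probability that $(\omega,\omega')$ is unblocked and $\psi_b(\omega')\ge e^u\psi_a(\omega)$ is at most $e^{-u}$.
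\end{enumerate}
\label{potential_lem}
\end{lemma}

\pf Reading the indices of the operators modulo $k$, define
$$
\psi_j=\sum_{i\ge j}e^{L\lfloor i/k\rfloor}M_jM_{j+1}\cdots M_{i-1}\one ,
$$
where the empty product is the identity. The series converges because $\lambda e^L<1$. We have $\psi_j>0$, $\psi_k=e^L\psi_0$ and $\psi_j\ge M_j\psi_{j+1}$.

At a point of $S$, the last inequality says that $\psi_j$ is at least the mean of $\psi_{j+1}$ over the $\{j\}$-fibre. This gives (a). Iterating the same inequality shows that $\psi_a(\omega)$ is at least the mean, over $\omega'$, of $\psi_b(\omega')$ times the indicator that $(\omega,\omega')$ is unblocked. Markov's inequality gives (b). \eop

\noindent\emph{Proof of Proposition~\ref{sweep_pro}\/}:
It suffices to prove the stated bounds for each $L>0$ with $\lambda e^L<1$. For $I=[a,b)$, put $\Delta_I=\ln(\psi_b/\psi_a)$. This quantity is additive over adjacent intervals, and $\Delta_{[0,k)}=L$ everywhere.

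By Lemma~\ref{potential_lem}(a) and Jensen's inequality, the mean of $\Delta_{\{j\}}$ over $S$ is at most $\ln(1/\mu(S))$. Summing over $j$ proves (a).

For (b), let $d=\lceil\sqrt{\log_22k}\,\rceil$ and $K=2^d$. Appending one-point factors $\Omega_j$ with $F_j=\emptyset$ changes neither $\lambda$ nor $\mu(S)$. We may therefore assume that $k=K^d$, and we must show that $\mu(S)L\le e^{O(d)}$.

A \emph{block of rank $i$}, for $0\le i\le d$, is an interval $[aK^i,(a+1)K^i)\subseteq[0,k)$ with $a$ an integer. A \emph{segment of rank $0$} is a single coordinate. A \emph{segment of rank $i\ge1$} is a union of two or more consecutive blocks of rank $i-1$ inside one block of rank $i$. Every block is a segment of the same rank. There are at most $k^2$ segments, and each coordinate lies in at most $W=dK^2$ of them. Set
$$
R=6KW,\qquad s_0=3d+1,\qquad u=\ln(2R^{2s_0+2}).
$$
For a segment $I$ of rank $i$ and for $0\le s\le s_0$, define
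\begin{align*}
\theta(I,s)&=R^{2i+1-s},\\
H_{I,s}&=\{\omega\in S:\Delta_I(\omega)\ge3^su\}.
\end{align*}
Let $G_{I,s}$ be the part of $H_{I,s}$ lying in those $I$-fibres in which $H_{I,s}$ has measure at least $\theta(I,s)$. By construction,
\begin{equation}
\begin{gathered}
H_{I,s}\setminus G_{I,s}\text{ has measure at most }\theta(I,s)\\
\text{in every $I$-fibre.}
\end{gathered}
\label{sparse}
\end{equation}
The set $G_{I,0}$ is empty, since $\theta(I,0)>1$. If $I$ has rank 0, then $G_{I,s}$ is empty for all $s$. Indeed, by Lemma~\ref{potential_lem}(a), the measure of $H_{I,s}$ in any $I$-fibre is then at most $e^{-u}<\theta(I,s)$.

The idea is that a point of $G_{I,s}$ normally lies in $G_{J,s-1}$ for some smaller segment $J$. Such a descent must stop before $s=0$, and its stopping can be charged to the sets $F_j$. For $s\ge1$, let $Z_{I,s}$ be the set of points of $G_{I,s}$ that lie in $G_{J,s-1}$ for no segment $J\subseteq I$. We establish two claims.

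\medskip
\noindent\emph{Claim 1\/}: For every segment $I$ and $1\le s\le s_0$,
$$
\mu(Z_{I,s})\le\frac{3K}{R}\mu(G_{I,s})+KR^2\sum_{j\in I}\mu(F_j).
$$

\noindent\emph{Claim 2\/}: $\sum_I\mu(H_{I,s_0})\le V$, where the sum is over all segments and $V=1+2^{s_0}WR^3$.

\medskip
Assume these for the moment, and put $t=3^{s_0}u$. Given $\omega\in S$, start from $[0,k)$, and repeatedly split any block $I$ of positive rank with $\Delta_I(\omega)\ge t$ into its $K$ sub-blocks. This ends with a partition into at most $1+K\sum_I\one_{H_{I,s_0}}(\omega)$ blocks. Each of these either has $\Delta_I(\omega)<t$ or is a single coordinate. As $\Delta_{\{j\}}\le t+e^{\Delta_{\{j\}}-t}$, additivity shows that on $S$,
$$
L\le t\Big(1+K\sum_I\one_{H_{I,s_0}}\Big)+e^{-t}\sum_je^{\Delta_{\{j\}}}.
$$
Integrate over $S$, using Claim 2, Lemma~\ref{potential_lem}(a) and $e^t\ge k$. We obtain
$$
\mu(S)L\le t(1+KV)+1 .
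$$
Each of $t$, $K$ and $V$ is $e^{O(d)}$, so (b) follows.

\medskip
\noindent\underline{\emph{Proof of Claim 1\/}}:
We may suppose that $I=[a,b)$ has rank $i\ge1$. It is enough to prove the inequality in each $I$-fibre that meets $G_{I,s}$. Fix such a fibre. Let $\eta$ be the measure of $G_{I,s}$ in it, so that $\eta\ge\theta(I,s)$. Let $B$ be the sum, over $j\in I$, of the measures of $F_j$ in it.

Take a point of $Z_{I,s}$ in this fibre, and put $t'=3^{s-1}u$. Since $\Delta_I\ge3t'$ at the point, one of the following holds there.
\begin{enumerate}
\item[(i)] Some block $J\subset I$ of rank $i-1$ has $\Delta_J\ge t'$.
\item[(ii)] A boundary between blocks of rank $i-1$ cuts $I$ into a left part $J$ and a right part $J'$ with $\Delta_J,\Delta_{J'}\ge t'$.
\end{enumerate}
To see this, suppose that (i) fails. The shortest initial union $J$ of these blocks with $\Delta_J\ge t'$ then has $\Delta_J<2t'$, which gives (ii). There are at most $K$ choices of $J$ in either case.

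In case (i), the point lies in $H_{J,s-1}\setminus G_{J,s-1}$. By (\ref{sparse}), this set has measure at most $\theta(J,s-1)=\theta(I,s)/R\le\eta/R$ in our fibre.

In case (ii), the point lies in the set
$$
Y=(H_{J,s-1}\setminus G_{J,s-1})\cap(H_{J',s-1}\setminus G_{J',s-1}).
$$
Let $z$ be the measure of $Y$ in our fibre. Both $J$ and $J'$ are segments of rank at most $i$. So, by (\ref{sparse}), $Y$ has measure at most $R\,\theta(I,s)\le R\eta$ in every $J$-fibre and in every $J'$-fibre.

Draw $\omega,\omega'$ independently from our $I$-fibre. If both lie in $Y$, then
$$
\frac{\psi_b(\omega')}{\psi_a(\omega)}\cdot\frac{\psi_b(\omega)}{\psi_a(\omega')}
=e^{\Delta_I(\omega)+\Delta_I(\omega')}\ge e^{2u}.
$$
By symmetry, with probability at least $z^2/2$, both points lie in $Y$ and $\psi_b(\omega')\ge e^u\psi_a(\omega)$. Unblocked pairs contribute at most $e^{-u}$ to this probability, by Lemma~\ref{potential_lem}(b).

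Now consider blocked pairs. Each hybrid is uniform in the fibre, so the probabilities of being blocked at the various $j\in I$ add up to $B$. If $j\in J$, the hybrid does not involve the coordinates of $\omega'$ in $J'$. Given all the other coordinates of the pair, $\omega'\in Y$ has probability at most $R\eta$. If $j\in J'$, the hybrid does not involve the coordinates of $\omega$ in $J$, and the same bound holds for the event $\omega\in Y$. Hence
$$
z^2/2\le e^{-u}+R\eta B .
$$
Since $\sqrt{2e^{-u}}=R^{-s_0-1}\le\eta/R$, the inequality of arithmetic and geometric means gives
$$
z\le\frac\eta R+\sqrt{2R\eta B}\le\frac{2\eta}R+R^2B .
$$
Adding up the choices in (i) and (ii), we find that $Z_{I,s}$ has measure at most $3K\eta/R+KR^2B$ in the fibre.

\medskip
\noindent\underline{\emph{Proof of Claim 2\/}}:
Let $A_s(\omega)$ be the largest number of pairwise disjoint segments $I$ with $\omega\in G_{I,s}$, and let $\bar A_s$ be its mean over $\Omega$. A family of intervals covering each point at most $W$ times splits into $W$ families of disjoint intervals, by greedy colouring from the left. Therefore
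$$
\sum_I\mu(G_{I,s})\le W\bar A_s .
$$
Subsegments of disjoint segments are disjoint, so $A_{s-1}\ge A_s-\sum_I\one_{Z_{I,s}}$. Claim 1 and $\sum_j\mu(F_j)\le1$ now give
$$
\bar A_{s-1}\ge\bar A_s-\frac{3KW}R\bar A_s-KWR^2=\frac{\bar A_s}2-\frac{R^3}6 .
$$
As $\bar A_0=0$, it follows that $\bar A_{s_0}\le2^{s_0}R^3$. Finally, $\theta(I,s_0)\le R^{-d}\le k^{-2}$. So, by (\ref{sparse}), the measures of the sets $H_{I,s_0}\setminus G_{I,s_0}$ add up to at most 1. \eop

\section{Periods That Divide the Word Length\label{divisibility}}

For fixed $m$, the parameter $\kappa$ is large exactly when $\ell$ is equal to $mT$ or relatively close to it. If $\ell=mT$, then $\kappa=\ell$. We show that the extra factor in Theorem~\ref{main_thm} does occur in this situation, even over a binary alphabet.

\begin{theorem}
For each $m\ge1$, let $\varepsilon_m=\frac12(24m)^{-m}$. There is a number $\kappa_m$ such that, for all $q,\ell,T$ with $\lceil\ell/T\rceil=m$ and $\kappa\ge\kappa_m$, some PFT $\cX$ of load at most $1-\varepsilon_m$ has
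$$
r(\cX)\ge\frac1n\exp\Big(\frac12\sqrt{\ln\kappa}\Big).
$$
\label{lower_thm}
\end{theorem}

Our construction forces every period of a sequence to contain one of many patterns, and prevents the pattern from moving backwards. Since it can move forwards only finitely often, the freedom to choose the pattern contributes nothing to the entropy.

The patterns are the terms of a Boolean formula, an iterated form of the tribes function of Ben-Or and Linial \cite{BL}. A \emph{term} of a monotone formula is a minimal set of variables whose truth makes the formula true. An assignment \emph{satisfies} a term if it makes all of these variables true.

\begin{lemma}
Let $0<\delta\le\frac12$ and $d\ge1$. Give each variable, independently, a probability $\pi\in[\frac13,\frac12]$ of being true. There are a monotone formula $\Phi$ in variables $z_0,\ldots,z_{k-1}$, a total order on its terms, and sets $E_c\subseteq\{0,1\}^k$ for $0<c<k$, such that:
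\begin{enumerate}
\item[(a)] $\ln k\le d^2\ln4+O_\delta(d)$, and each term has at least $2^d$ variables;
\item[(b)] the probability $a$ that $\Phi$ is true lies in $[\delta/3,\delta]$, and $\sum_c\Pr(E_c)\le2\delta a$;
\item[(c)] if $z$ satisfies a term $\tau$ and $z'$ satisfies a term $\tau'<\tau$, then $z'_0\ldots z'_{c-1}z_c\ldots z_{k-1}\in E_c$ for some $c$.
\end{enumerate}
\label{formula_lem}
\end{lemma}

\pf Put $\delta_i=4^{i-d}\delta$. For $0\le i\le d$, we construct a formula $\Phi_i$ and sets $E_c$ satisfying (c). The probability $a_i$ of $\Phi_i$ will lie in $[\delta_i/3,\delta_i]$, and the probabilities of the sets will add up to at most $2\delta_ia_i$.

Let $\Phi_0$ be the conjunction of $b$ variables, where $b$ is least with $\pi^b\le\delta_0$. It has only one term, so its sets $E_c$ can be empty.

Given $\Phi_i$, let $K_i=\lfloor\delta_{i+1}/a_i^2\rfloor\ge1$. Let $\Phi_{i+1}$ be the disjunction of $K_i$ \emph{clauses}, each the conjunction of two adjacent copies of $\Phi_i$. The $2K_i$ copies use disjoint intervals of variables, arranged from left to right. Put $v=K_ia_i^2\in[\delta_{i+1}/2,\delta_{i+1}]$. Then
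$$
v\ge a_{i+1}\ge v-v^2/2\ge3v/4,
$$
so $a_{i+1}$ lies in the required range.

A term of $\Phi_{i+1}$ is given by a clause, a term of its left copy, and a term of its right copy. Order these triples lexicographically. Let $z,z'$ and $\tau'<\tau$ be as in (c). There are three cases.
\begin{itemize}
\item The clause of $\tau'$ precedes that of $\tau$. If $c$ is the first position after the clause of $\tau'$, both clauses are true in the hybrid.
\item The clauses agree and the left terms differ. By induction, for some $c$ within the left copy, the hybrid restricted to that copy lies in the corresponding set for $\Phi_i$. The right copy is true, as its variables come from $z$.
\item Only the right terms differ. The same holds for some $c$ within the right copy. The left copy is true, as its variables come from $z'$.
\end{itemize}
Let $E_c$ be the union of all the events just described that are attached to $c$. By independence, their total probability is at most
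$$
\binom{K_i}2a_i^4+2K_i\,(2\delta_ia_i)\,a_i\le\frac32\delta_{i+1}v\le2\delta_{i+1}a_{i+1}.
$$

Take $\Phi=\Phi_d$. Its terms have $b2^d$ variables. Also, $K_i\le36/\delta_i$ and $b=O_\delta(d)$, so $k\le b(72\cdot4^d/\delta)^d$. This proves (a). \eop

\noindent\emph{Proof of Theorem~\ref{lower_thm}\/}:
Choose $\Sigma_1\subset\Sigma$ of size $\lfloor q/2\rfloor$. Apply Lemma~\ref{formula_lem} with $\pi=|\Sigma_1|/q$, $\delta=1/(8m)$ and $d=\lfloor0.8\sqrt{\ln\kappa}\rfloor$. Since $0.64\ln4<0.9$, for large $\kappa$ we have
$$
k\le\kappa^{0.9}\le(\kappa-1)/m\le T/g .
$$
Hence the positions $0,g,\ldots,(k-1)g$ all lie in $[0,\ell_0)$. For $y\in\Gamma$, declare $z_c(y)$ true if the symbol of $y$ at position $cg$ belongs to $\Sigma_1$. Let $A\subset\Gamma$ be the set of $y$ that make $\Phi$ true, so that $|A|=aQ$. Order $\Gamma$ with the elements of $A$ coming first.

With $y_i$ as in (\ref{heads}), we declare a violation
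\begin{itemize}
\item at $iT$, if $y_i\notin A$ and $y_i\ge y_{i+j}$ for all $0<j<m$;
\item at $iT+cg$, where $0<c<k$, if $y_{i+j}\in A$ for all $0<j<m$ and
$$
z_0(y_{i+m})\ldots z_{c-1}(y_{i+m})\,z_c(y_i)\ldots z_{k-1}(y_i)\in E_c .
$$
\end{itemize}
The length-$\ell$ word starting at $iT+cg$ ends at $(i+m)T+(c-1)g$, so it contains every symbol used by the second rule. The two rules thus define a PFT $\cX$ with word length $\ell$ and period $T$.

The fraction of words forbidden by the first rule is
$$
\frac1Q\sum_{j=aQ+1}^Q\Big(\frac jQ\Big)^{m-1}\le\frac{1-a^m}m+\frac1Q .
$$
The fractions forbidden by the second rule add up to at most $2\delta a^m=a^m/(4m)$. We have $Q\ge2^k$, $k\ge2^d$ and $a\ge1/(24m)$, so $m/Q\le a^m/4$ for large $\kappa$. The load is then at most $1-a^m/2\le1-\varepsilon_m$.

Let $\x$ have no violation. Applying the first rule at an index where $y_i$ is largest shows that every $y_i$ lies in $A$. Let $\tau_i$ be the least term satisfied by $z(y_i)$. The second rule and Lemma~\ref{formula_lem}(c) give $\tau_{i+m}\ge\tau_i$ for all $i$.

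It follows that the number of possible sequences $\tau_0,\ldots,\tau_{t-1}$ grows only polynomially in $t$. Each of them confines at least $2^dt$ of the symbols $x_0,\ldots,x_{tT-1}$ to $\Sigma_1$. Therefore $r(\cX)\ge2^d(\ln2)/T$. Since $T\le n$ and $0.8\ln2>\frac12$, the theorem follows. \eop

Combining Theorems~\ref{main_thm} and \ref{lower_thm} determines the worst case.

\begin{corollary}
Fix $m$ and $\beta\in[1-\varepsilon_m,1)$. For $\lceil\ell/T\rceil=m$ and $\kappa\to\infty$, the largest redundancy of a PFT of load at most $\beta$ is $n^{-1}\exp(\Theta(\sqrt{\ln\kappa}))$, uniformly in $q$. In particular, for $\ell=mT$ it is $\ell^{-1}\exp(\Theta(\sqrt{\ln\ell}))$.
\end{corollary}

\section{An Application to Block Factors\label{domination}}

Let $(x_v)_{v\in\Z^D}$ be independent and uniform on $[0,1]$. Let $U=\{0,\ldots,\ell-1\}^D$, and let $F\subseteq[0,1]^U$ have measure $p$. Put $\xi_v=0$ if $(x_{v+u})_{u\in U}\in F$, and $\xi_v=1$ otherwise. The field $\xi$ is an \emph{$\ell$-block factor} of density $1-p$. It \emph{dominates} the product measure of density $\rho$ if it can be coupled with independent Bernoulli($\rho$) variables that never exceed it.

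Liggett, Schonmann and Stacey \cite{LSS} studied the critical density above which domination holds with some $\rho>0$. For $(\ell-1)$-dependent processes on $\Z$ it is $1-(\ell-1)^{\ell-1}/\ell^\ell$, and Temmel \cite{Tem} showed that Shearer's threshold is the answer for general dependency graphs. For two-block factors on $\Z$, however, the critical density is $1/2$ \cite{LSS}. The general value turns out to be $1-\ell^{-D}$.

\begin{theorem}
Let $\ell,D\ge1$ and $w=\ell^D$. If $p<1/w$, every $\ell$-block factor on $\Z^D$ of density $1-p$ dominates the product measure of density
$$
\rho=\frac{1}{6ew(2\ell)^D}\Big(\frac{1-wp}2\Big)^w .
$$
If $p>1/w$, some $\ell$-block factor of density $1-p$ dominates no product measure of positive density.
\end{theorem}

\pf Suppose that $p>1/w$. Divide $[0,1]$ into $q$ equal intervals, viewed as ordered symbols, and forbid each window whose symbol at $0\in U$ is at least as large as all its others. These windows have measure at most $1/w+1/q$, which is less than $p$ for large $q$. Every array of symbols contains such a window, based at an occurrence of its largest symbol. By compactness, there is a finite set on which $\xi$ is never identically 1. This rules out domination, and remains true when $F$ is enlarged to measure $p$.

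Now let $\alpha=1-wp>0$. Domination is preserved by weak limits, and $\rho$ is continuous in $p$. By approximating $F$ with unions of grid cubes, we may therefore take the $x_v$ to be uniform on a finite alphabet.

\medskip
\noindent\emph{Claim\/}: For every finite $C\subset\Z^D$, the probability $P_C$ that $\xi\equiv1$ on $C$ is at least $\alpha^{w|C|}$.

\medskip
\noindent\underline{\emph{Proof of Claim\/}}:
Apply Lemma~\ref{cells_lem} and Proposition~\ref{sweep_pro}(a) with $T=1$ and $N=k=\ell$. They show that if an SFT with word length $\ell$ contains a fraction $\gamma>0$ of the $\ell$-periodic sequences, its redundancy is at most $\ln(1/\gamma)$. It then contains at least a fraction $\gamma^t$ of the words of length $t$.

Let $\alpha_i$ be the fraction of arrays on $[0,t)^i\times(\Z/\ell\Z)^{D-i}$ with no window in $F$. The union bound gives $\alpha_0\ge\alpha$. Treating the slices perpendicular to direction $i+1$ as symbols, we get $\alpha_{i+1}\ge\alpha_i^t$ from the preceding paragraph. Hence $\alpha_D\ge\alpha^{t^D}$.

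Finner's inequality \cite{Fin} states that if events $A_j$ are determined by independent variables, each used by at most $s$ of the events, then $\Pr(\bigcap_jA_j)\le\prod_j\Pr(A_j)^{1/s}$. Apply it, with $s=w|C|$, to the translates of the event that $\xi\equiv1$ on $C$. There are $(1-o(1))t^D$ translates using only variables in $[0,t)^D$. So $\alpha^{t^D}\le P_C^{(1-o(1))t^D/s}$, and the claim follows as $t\to\infty$.

\medskip
It remains to construct the coupling on an arbitrary finite set $\Lambda\subset\Z^D$. Call two sites adjacent if their windows meet. For connected $C\subseteq\Lambda$, let $f_C$ be the indicator of $\xi\equiv1$ on $C$, divided by $P_C$. This is a probability density in the variables of $C+U$, and it is at most $\alpha^{-w|C|}$. Number the sites of $\Lambda+U$ as $1,2,\ldots$, and let $f_C^v$ be the conditional mean of $f_C$ given $x_1,\ldots,x_v$.

Choose $A\subseteq\Lambda$ by including each site independently with probability $\rho$, and then generate $x_1,x_2,\ldots$ in order. For each connected component $C$ of $A$, the variables in $C+U$ follow the density $f_C$. Any other variable $x_v$ follows a conditional density $g_v(x_v\mid x_1,\ldots,x_{v-1})$ that does not depend on $A$. Then $\xi\equiv1$ on $A$, and the joint density of $A$ and $x_1,\ldots,x_v$ is
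$$
\pi_v(A)=\Pr(A)\prod_Cf_C^v\prod_{u\le v,\ u\notin A+U}g_u .
$$
We choose $g_v\ge\frac12$ inductively so that $\sum_A\pi_v(A)=1$ identically. The $x_v$ will then be independent and uniform, as the coupling requires.

Suppose that this has been done up to $v-1$. Let $\phi$ be the sum of $\pi_v(A)$ over those $A$ with $v\in A+U$; it does not involve $g_v$. For such an $A$, let $C$ be the component with $v\in C+U$. Deleting $C$, as in the Peierls argument, gives
$$
\pi_v(A)\le\big(2\rho(2/\alpha)^w\big)^{|C|}\,\pi_{v-1}(A\setminus C).
$$
Here we used $\rho/(1-\rho)\le2\rho$, the bound on $f_C$, and $g_u\ge\frac12$ for the at most $w|C|$ new factors.

The adjacency graph has degree less than $(2\ell)^D$. By the standard bound on connected subsets, at most $w(e(2\ell)^D)^s$ connected sets $C$ of size $s$ have $v\in C+U$. Our choice of $\rho$ thus yields
$$
\phi\le w\sum_{s\ge1}(3w)^{-s}\le\frac12 .
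$$
Let $\bar\phi$ be the mean of $\phi$ over $x_v$. It equals the sum of $\pi_{v-1}(A)$ over the same sets $A$, so $\sum_A\pi_v(A)=\phi+(1-\bar\phi)g_v$. The function $g_v=(1-\phi)/(1-\bar\phi)$ is a density in $x_v$, is at least $\frac12$, and makes this sum equal to 1. \eop

Two quantitative questions remain. We have not found the best constant in the exponent of Theorem~\ref{main_thm}. Nor do we know the true dependence of the worst-case redundancy on $1-\beta$ as the load approaches 1, even for $T=1$.

\end{document}
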